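\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,bbm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\oY}{\overline Y}
\newcommand{\oZ}{\overline Z}
\newcommand{\tu}[1]{\tau_{\uparrow #1}}
\newcommand{\td}[1]{\tau_{\downarrow #1}}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\hyp}{{}_2F_1}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Reflected exit problems and the sharp Doob inequality]
{Reflected exit problems and the sharp Doob inequality for stable processes}
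\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We use exit problems for scale-invariant jump processes reflected at their running supremum to find best constants in Doob's maximal inequality.
Let $Z$ be a strictly $\alpha$-stable process with non-monotone paths and let $s=\alpha\Pr(Z_1<0)$.
For $s<p<\alpha$, the best constant in $\bE\sup_{t\le\tau}(Z_t^+)^p\le K\,\bE(Z_\tau^+)^p$, over bounded stopping times, is the minimum of an explicit hypergeometric expression. For $p\le s$ there is no finite constant.
When $\alpha>1$ and $Z$ has downward jumps, this gives a sharp $L^1$ inequality in closed form.
In the same range of $p$ we compute the $p$-th moment of the supremum at a proportional drawdown time.
For the norm of an isotropic stable process in $\bR^d$ and $(\alpha-d)^+<p<\alpha<2$, the best constant is expressed through the equilibrium measure of a spherical condenser, which is explicit for the Cauchy process on the line.
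For the exponential of a L\'evy process that is regular downwards and has a finite positive Laplace exponent at $p$, it is expressed through the two-sided exit problem.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
Processes reflected at a running extremum underlie drawdown problems, lookback options and maximal inequalities.
Their exit problems are well understood when the extremum moves continuously.
They become nonlocal when a jump can create a new extremum, because the process then restarts from a random record level.
D'Auria and Palmowski~\cite[Section~6]{DP} meet this difficulty for additive-increase and multiplicative-decrease (AIMD) processes.
They observe that the martingale argument of~\cite{HKPS} breaks down on the diagonal, and they replace it by a restart equation that is solved by contraction; see also~\cite{LLZ}.
Their martingale is then defined through the solution of that equation.
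Here we consider the same restart mechanism for scale-invariant processes, with jumps allowed in both directions.
We construct the martingale directly, and we follow the restart equation to the point where it ceases to contract.
This point determines the best constant in Doob's inequality.

For a martingale $Z$ started at $0$ and $p>1$, Doob's inequality reads
\begin{equation}\label{eq:doob}
\bE\Bigl(\sup_{t\le\tau}Z_t\Bigr)^p\le K\,\bE(Z_\tau^+)^p
\end{equation}
for all bounded stopping times $\tau$, with $K=(p/(p-1))^p$.
This constant is optimal among all martingales~\cite{DG}, and already for Brownian motion (see, e.g.,~\cite{GP}).
Best constants are also known for Bessel processes~\cite{Ped}, and Peskir's maximality principle~\cite{Pes} gives a general method for one-dimensional diffusions.
Related stopping problems have been solved for L\'evy processes with one-sided jumps (see, e.g.,~\cite{AKP,BDP}).
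To our knowledge, the best constant in~\eqref{eq:doob} has not been determined for stable processes with jumps.

Our main result, Theorem~\ref{thm:stable}, finds it for every strictly $\alpha$-stable process with non-monotone paths.
Put $r=\alpha\Pr(Z_1>0)$ and $s=\alpha\Pr(Z_1<0)$. For $s<p<\alpha$ the best constant is
\begin{equation}\label{eq:main}
K=\frac{\Gamma(\alpha)\Gamma(p-s)}{\Gamma(r)\Gamma(p)}\,
\min_{0<\theta<1}\theta^{s-p}\,\hyp(s,\alpha-p;1+s-p;\theta).
\end{equation}
No finite constant exists for $p\le s$.
For $p\ge\alpha$ both sides of~\eqref{eq:doob} are infinite at deterministic times, unless $Z$ has no upward jumps, in which case our result holds for all $p>s$.
The process need not be a martingale and $p$ need not exceed $1$.
In particular, if $\alpha>1$ and $Z$ has downward jumps, then~\eqref{eq:doob} holds with $p=1$, where it fails for Brownian motion.

The method gives the best constant in two further settings, as an infimum over one parameter.
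For the norm of an isotropic stable process in $\bR^d$, with $(\alpha-d)^+<p<\alpha<2$, the function to be minimized is a moment of a condenser measure. We evaluate it for the Cauchy process on the line.
For $e^\xi$, where the L\'evy process $\xi$ enters $(-\infty,0)$ immediately and $1<\bE e^{p\xi_1}<\infty$, it is a ratio of two-sided exit quantities.
The latter case includes a scale-invariant relative of the AIMD process.
We do not treat the constant-rate AIMD process of~\cite{DP}, which is not scale invariant, nor $\sup|Z|$ for asymmetric $Z$.

The proofs have two ingredients.
The first is a superposition of two-sided exit probabilities, one for each level~$y$, with barriers $\theta y$ and $y$.
Bounding the maximum level by level and then integrating is a known device for martingales, where piecewise linear functions take the place of exit probabilities; see~\cite{BHR,OST}.
In our setting scale invariance turns the compensator of the superposition, on the positive half-line, into a multiple $C(\theta)$ of the compensator of the $p$-th power.
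No derivative with respect to the record level is taken, so overshoots cause no difficulty.
The second ingredient is the restart at record times.
It shows that the $p$-th moment of the supremum at the drawdown time with ratio $\theta$ tends to infinity at a critical ratio, and that $C(\theta)$ tends to its infimum there.
As in the Brownian case~\cite{GP}, these drawdown times are asymptotically extremal.

Section~\ref{sec:model} fixes the setting.
Section~\ref{sec:reflected} studies the reflected exit problem and its critical ratio.
Section~\ref{sec:stable} proves~\eqref{eq:main} and computes the moments at the drawdown time.
Section~\ref{sec:isotropic} deals with isotropic stable processes, and Section~\ref{sec:levy} with exponential L\'evy processes.

\section{Model and notation}\label{sec:model}
Let $Y$ be a conservative Hunt process on $\bR$, $[0,\infty)$ or $(0,\infty)$. Thus $Y$ is strong Markov, c\`adl\`ag and quasi-left-continuous.
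We assume that $Y$ is scale invariant: for some $\alpha\ge0$ and every $c>0$, the process $(cY(c^{-\alpha}t))_{t\ge0}$ under $\Pr_x$ has law $\Pr_{cx}$.
Exponentials of L\'evy processes correspond to $\alpha=0$.
An exponent $p>0$ is fixed throughout.

Given $Y_0=x\ge0$ and an initial record $v\ge x$, put $\oY_t=v\vee\sup_{u\le t}Y_u$. Unless stated otherwise, $v=x$.
Define
$$
\tu{y}=\inf\{t\ge0:Y_t\ge y\},\quad
\td{y}=\inf\{t\ge0:Y_t\le y\},\quad
T_\theta=\inf\{t\ge0:Y_t\le\theta\,\oY_t\},
$$
where $0<\theta\le1$. Under $\Pr_1$ we have $T_\theta\le\td{\theta}$ and $T_1=0$.
The \emph{best constant at $x$} is the smallest $K$ such that
\begin{equation}\label{eq:best}
\bE_x\oY_\tau^{\,p}\le K\,\bE_x(Y_\tau^+)^p\qquad\text{for all bounded stopping times }\tau .
\end{equation}
The inequality then extends to every finite $\tau$ for which the variables $(Y^+_{t\wedge\tau})^p$ are uniformly integrable.
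We use two assumptions, which will be verified in each application.
\begin{enumerate}[label=(A\arabic*)]
\item Under $\Pr_1$ the process enters $(-\infty,1)$ immediately.
\item For $0<b<1<R$, the time $T=\td{b}\wedge\tu{R}$ is $\Pr_1$-a.s.\ finite and $\bE_1(Y_T^+)^p<\infty$.
\end{enumerate}

For $0<\theta<1$ let
$$
h_\theta(x)=\Pr_x(\tu{1}<\td{\theta})
$$
be the two-sided exit probability. It equals $0$ for $x\le\theta$ and $1$ for $x\ge1$. For $v\ge x^+$ define
\begin{equation}\label{eq:F}
F_\theta(x,v)=v^p+\int_v^\infty py^{p-1}h_\theta(x/y)\,dy,\qquad e(\theta)=F_\theta(1,1).
\end{equation}
The function $F_\theta$ is continuous and homogeneous of degree $p$, and
\begin{equation}\label{eq:Fbounds}
v^p\le F_\theta(x,v)\le\theta^{-p}v^p,\qquad F_\theta(x,v)=v^p\quad\text{for }x\le\theta v.
\end{equation}
Since $h_\theta(Y(\tu{y})/y)=1$, along every path
\begin{equation}\label{eq:Fpath}
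F_\theta(Y_t,\oY_t)=v^p+\int_v^\infty py^{p-1}h_\theta\bigl(Y(t\wedge\tu{y})/y\bigr)\,dy .
\end{equation}

Finally, for $R>1$ define the restart times $\sigma_0=0$ and $\sigma_{n+1}=\inf\{t\ge\sigma_n:Y_t\ge RY(\sigma_n)\}$.
Under $\Pr_1$ we have $Y(\sigma_n)=\oY(\sigma_n)$ whenever $\sigma_n<\infty$.
The strong Markov property and scaling therefore give, for $q\ge0$ and $\theta<1$,
\begin{equation}\label{eq:restart}
\bE_1[Y(\sigma_n)^q;\sigma_n<T_\theta]=\bigl(\bE_1[Y(\tu{R})^q;\tu{R}<T_\theta]\bigr)^n .
\end{equation}

\section{Reflection at the running supremum}\label{sec:reflected}
In this section we assume (A1) and (A2).

\begin{lemma}[Continuity in the ratio]\label{lem:continuity}
Fix $\theta\in(0,1]$. The following statements hold $\Pr_1$-a.s.
\begin{enumerate}[label=(\roman*)]
\item $T_\theta<\infty$, and $T_{\theta'}\downarrow T_\theta$ as $\theta'\uparrow\theta$.
\item If $\theta<1$, $\theta_n\downarrow\theta$ and $\tau\le T_\theta$ is a stopping time, then $\tau\wedge T_{\theta_n}\uparrow\tau$ and the values of $(Y,\oY)$ at $\tau\wedge T_{\theta_n}$ converge to $(Y_\tau,\oY_\tau)$.
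\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta<1$ and $R>1$. By (A1) there is $b<1$ with $\Pr_1(\td{b}<\tu{R})>0$.
Repeating this event finitely many times, by scaling, gives $\Pr_1(\td{\theta}<\tu{R})>0$.
Hence~\eqref{eq:restart} with $q=0$ shows that $\Pr_1(\sigma_n<T_\theta)\to0$.
By (A2), $\sigma_{n+1}\wedge T_\theta<\infty$ on $\{\sigma_n<T_\theta\}$. Thus $T_\theta<\infty$.

Now let $\theta\le1$. At time $T_\theta$ either $Y<\theta\oY$, or $Y=\theta\oY>0$.
In the second case (A1) and the strong Markov property give times arbitrarily close to $T_\theta$ at which $Y<\theta\oY$. This proves~(i).

For (ii), let $T'=\lim T_{\theta_n}\le T_\theta$.
We have $Y(T_{\theta_n})\le\theta_n\oY(T')$, and $Y(T_{\theta_n})\to Y(T')$ by quasi-left-continuity. Hence $T'=T_\theta$.
Quasi-left-continuity also gives $Y(\tau\wedge T_{\theta_n})\to Y_\tau$, and the convergence of $\oY$ follows.
\end{proof}

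We call $C:(0,1)\to[0,\infty)$ a \emph{compensating function} if, for all $\theta,\theta'\in(0,1)$ and all bounded stopping times $\tau\le T_\theta$, we have $\bE_1(Y_\tau^+)^p\ge1$ and
\begin{equation}\label{eq:comp}
\bE_1F_{\theta'}(Y_\tau,\oY_\tau)\le e(\theta')+C(\theta')\bigl(\bE_1(Y_\tau^+)^p-1\bigr)<\infty,
\end{equation}
with equality in the first inequality when $\theta'=\theta$.
The case of equality says that $F_\theta(Y,\oY)-C(\theta)(Y^+)^p$, stopped at $T_\theta$, is a martingale.
Compensating functions are constructed in Sections~\ref{sec:stable}--\ref{sec:levy}.
They control the two moments
$$
V(\theta)=\bE_1\oY(T_\theta)^p,\qquad m(\theta)=\bE_1\bigl(Y(T_\theta)^+\bigr)^p .
$$

\begin{proposition}[Critical ratio]\label{prop:critical}
Let $C$ be a compensating function and $C_*=\inf_{0<\theta<1}C(\theta)$.
There is $\theta_*\in(0,1)$ such that $V(\theta)<\infty$ if and only if $\theta>\theta_*$.
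For $\theta_*<\theta<1$ and $0<\theta'<1$,
\begin{equation}\label{eq:Vm}
V(\theta)=e(\theta)+C(\theta)(m(\theta)-1)\le e(\theta')+C(\theta')(m(\theta)-1).
\end{equation}
As $\theta\downarrow\theta_*$,
\begin{equation}\label{eq:limits}
m(\theta)\to\infty,\qquad C(\theta)\to C_*,\qquad V(\theta)/m(\theta)\to C_* .
\end{equation}
Moreover, $C_*\ge\theta_*^{-p}$.
\end{proposition}

\begin{proof}
Put $\phi_R(\theta)=\bE_1[Y(\tu{R})^p;\tu{R}<T_\theta]$. This is finite by (A2), and $\phi_R(1)=0$.
For $\theta<1$ we have $Y<\oY$ at $T_\theta$, so $T_\theta$ differs from every $\sigma_n$.
Considering the last $n$ with $\sigma_n<T_\theta$, we get
$$
\oY(T_\theta)^p\le R^p\sum_{n\ge0}Y(\sigma_n)^p\,\ind{\sigma_n<T_\theta}.
$$
By~\eqref{eq:restart}, $V(\theta)<\infty$ whenever $\phi_R(\theta)<1$.
Conversely, if $V(\theta)<\infty$, then
$\phi_R(\theta)\le\bE_1[\oY(T_\theta)^p;\oY(T_\theta)\ge R]\to0$ as $R\to\infty$.
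Thus $V(\theta)$ is finite exactly when $\phi_R(\theta)<1$ for some $R$.

Since $T_\theta\ne\tu{R}$, Lemma~\ref{lem:continuity}(i) and dominated convergence show that $\phi_R$ is left-continuous on $(0,1]$.
As $V$ is nonincreasing, the set $\{V<\infty\}$ is therefore an interval $(\theta_*,1]$ with $0\le\theta_*<1$.

Let $\theta_*<\theta<1$. Apply~\eqref{eq:comp} with $\tau=t\wedge T_\theta$ and let $t\to\infty$.
By~\eqref{eq:Fbounds} and dominated convergence we obtain~\eqref{eq:Vm}, and also
\begin{equation}\label{eq:mbounds}
1\le m(\theta)\le\theta^pV(\theta).
\end{equation}
With $\theta'=1/2$, these relations give $m(\theta)\le\theta^p(2^p+C(1/2))\,m(\theta)$. Hence $\theta_*>0$.

By Lemma~\ref{lem:continuity}(ii) and monotone convergence, $V(\theta)\uparrow V(\theta_*)=\infty$ as $\theta\downarrow\theta_*$.
The inequality in~\eqref{eq:Vm} then forces $m(\theta)\to\infty$.
Dividing~\eqref{eq:Vm} by $m(\theta)$ gives
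$$
C_*\Bigl(1-\frac1{m(\theta)}\Bigr)\le C(\theta)\Bigl(1-\frac1{m(\theta)}\Bigr)
\le\frac{V(\theta)}{m(\theta)}\le C(\theta')+\frac{e(\theta')}{m(\theta)} .
$$
Let $\theta\downarrow\theta_*$ and then take the infimum over $\theta'$. This proves~\eqref{eq:limits}.
The last assertion follows from~\eqref{eq:limits} and~\eqref{eq:mbounds}.
\end{proof}

\begin{corollary}[Lower bound]\label{cor:lower}
Let $C$ be a compensating function. The best constant at any $x>0$ is at least $C_*$.
The same holds at $x=0$, provided that $0$ is a state and $\mu:=\bE_0[Y(\tu{1})^p;\tu{1}\le1]\in(0,\infty)$.
\end{corollary}

\begin{proof}
Suppose that~\eqref{eq:best} holds, and let $\theta_*<\theta<1$.
For $x>0$ take $\tau=t\wedge T_\theta$ and let $t\to\infty$. Scaling and dominated convergence give $V(\theta)\le Km(\theta)$.

For $x=0$ let $\sigma=1$ if $\tu{1}>1$, and otherwise let $\sigma$ be the first time after $\tu{1}$ at which $Y\le\theta\oY$.
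Taking $\tau=t\wedge\sigma$ gives, in the same way, $\mu V(\theta)\le K(1+\mu\, m(\theta))$.
In both cases~\eqref{eq:limits} yields $K\ge C_*$.
\end{proof}

\section{The one-sided problem for stable processes}\label{sec:stable}
We begin with a lemma that also serves in Section~\ref{sec:isotropic}.
Let $Z$ be a strictly $\alpha$-stable process with generator $L$, and let $Y=\gamma(Z)$ in one of two cases:
\begin{itemize}
\item $Z$ is real with non-monotone paths and $\gamma(z)=z$;
\item $Z$ is isotropic in $\bR^d$ and $\gamma(z)=|z|$.
\end{itemize}
In both cases $Y$ is a scale-invariant Hunt process, and (A1) holds by scaling and Blumenthal's zero--one law.
Stopping times refer to the filtration of $Z$.
Put
$$
f(z)=(\gamma(z)^+)^p,\qquad H_y(z)=h_\theta(\gamma(z)/y).
$$
We apply $L$ to these functions in the sense of distributions, and require the following.
\begin{enumerate}[label=(B\arabic*)]
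\item $\bE_z\oY_t^{\,p}<\infty$ for all $t$. The distribution $Lf$ is a nonnegative locally integrable function, continuous off the origin and homogeneous of degree $p-\alpha$.
\item The function $h_\theta$ is continuous. The restriction of $LH_y$ to $\{\gamma<y\}$ is a nonnegative measure $k_y$ carried by $\{\gamma\le\theta y\}$, and the measure $\int_0^\infty py^{p-1}k_y\,dy$ has a density $\Lambda_\theta$.
\end{enumerate}

\begin{lemma}[Superposition]\label{lem:superposition}
Assume {\rm(B1)} and {\rm(B2)}. Then {\rm(A2)} holds.
Moreover, for $x=\gamma(z)\ge0$ and every bounded stopping time $\tau$,
\begin{align}
\bE_z\int_0^\tau Lf(Z_t)\,dt&\le\bE_z(Y_\tau^+)^p-x^p,\label{eq:dynkin.f}\\
\bE_zF_\theta(Y_\tau,\oY_\tau)&\le e(\theta)x^p+\bE_z\int_0^\tau\Lambda_\theta(Z_t)\,dt.\label{eq:dynkin.F}
\end{align}
There is equality in~\eqref{eq:dynkin.f} if $\tau\le\td{b}$ for some $b>0$, and in~\eqref{eq:dynkin.F} if $x>0$ and $\tau\le T_\theta$.
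\end{lemma}

\begin{proof}
Let $f^\eps$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\eps$.
By It\^o's formula, $f^\eps(Z_t)-\int_0^tLf^\eps(Z_u)\,du$ is a local martingale.
Since $Lf^\eps\ge0$ and $0\le f^\eps(Z_t)\le(\oY_t+\eps)^p$, localization gives
$$
\bE_z\int_0^\tau Lf^\eps(Z_t)\,dt=\bE_zf^\eps(Z_\tau)-f^\eps(z).
$$
As $\eps\downarrow0$ we have $Lf^\eps\to Lf$ off the origin, so Fatou's lemma gives~\eqref{eq:dynkin.f}.
On $\{\gamma\ge b\}$ and for $\eps<b/2$, the functions $Lf^\eps$ are bounded by a fixed multiple of $1+\gamma^p$. This gives equality for $\tau\le\td{b}$.
The time $T$ in (A2) has finite mean, and $Lf(Z)$ is bounded before $T$. Hence this equality at $t\wedge T$ and Fatou's lemma prove (A2).

Next let $(1+\eps)\theta<1$, let $\eta$ be a smooth probability density supported in $(1,1+\eps)$, and put $H_y^\eps=\int H_{uy}\,\eta(u)\,du$.
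This function is smooth with bounded derivatives.
On $\{\gamma<y\}$ we have $LH^\eps_y=\int k_{uy}\,\eta(u)\,du$.
The measure on the right therefore has a continuous density $k_y^\eps\ge0$, which vanishes on $\{\gamma>(1+\eps)\theta y\}$. Furthermore,
$$
\int_0^\infty py^{p-1}k_y^\eps\,dy=c_\eps\Lambda_\theta\quad\text{a.e.},\qquad c_\eps=\int u^{-p}\eta(u)\,du\longrightarrow1 .
$$
The exceptional null set plays no role, because $Z_t$ has a density for $t>0$.
Apply Dynkin's formula to $H_y^\eps$ at $\tau\wedge\tu{y}$ and integrate over $y>x$:
\begin{equation}\label{eq:levels}
\int_x^\infty py^{p-1}\Bigl(\bE_zH^\eps_y\bigl(Z(\tau\wedge\tu{y})\bigr)-H_y^\eps(z)\Bigr)dy
=\bE_z\int_0^\tau\!\int_{\oY_t}^\infty py^{p-1}k_y^\eps(Z_t)\,dy\,dt .
\end{equation}
We have $H_y^\eps\to H_y$ pointwise and $H^\eps_y(Z_t)\le\ind{y\le\oY_\tau/\theta}$ for $t\le\tau$.
By~\eqref{eq:Fpath} and dominated convergence, the left-hand side tends to $\bE_zF_\theta(Y_\tau,\oY_\tau)-e(\theta)x^p$.
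The inner integral on the right is at most $c_\eps\Lambda_\theta(Z_t)$. This proves~\eqref{eq:dynkin.F}.

Suppose that $x>0$ and $\tau\le T_{\theta'}$ with $\theta'>\theta$.
For small $\eps$ and $t<\tau$ we have $Y_t>(1+\eps)\theta\oY_t$, so $k_y^\eps(Z_t)=0$ for all $y\le\oY_t$.
The inner integral in~\eqref{eq:levels} then equals $c_\eps\Lambda_\theta(Z_t)$, and~\eqref{eq:dynkin.F} is an equality.
For $\tau\le T_\theta$, apply this to $\tau\wedge T_{\theta'}$ and let $\theta'\downarrow\theta$, using Lemma~\ref{lem:continuity}(ii), \eqref{eq:Fbounds} and (B1).
\end{proof}

For the rest of this section $Z$ is real and $Y=Z$.
A linear time change does not affect the best constant, so we may assume that
$$
\bE_0e^{i\zeta Z_t}=\exp\bigl(-t(-i\zeta)^r(i\zeta)^s\bigr),\qquad r,s\in(0,1],\quad r+s=\alpha .
$$
Here $r=\alpha\Pr_0(Z_1>0)$ and $s=\alpha\Pr_0(Z_1<0)$. The L\'evy density on $(0,\infty)$ is $\alpha\kappa z^{-1-\alpha}$, where
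$$
\kappa=\Gamma(\alpha)\sin(\pi r)/\pi;
$$
see~\cite{KP}. Thus $r=1$ exactly when there are no upward jumps, and $r=s=1$ is Brownian motion.
We call $p$ \emph{admissible} if $s<p<\alpha$ when $r<1$, and if $p>s$ when $r=1$.
For such $p$ we have $\bE_x\oZ_t^{\,p}<\infty$.

Let $\beta$ be the distribution function of the Beta$(s,r)$ law, whose density on $(0,1)$ is proportional to $u^{s-1}(1-u)^{r-1}$.
Rogozin's formula~\cite{Rog} states that
\begin{equation}\label{eq:rogozin}
\Pr_z(\tu{y}<\td{b})=\beta\Bigl(\frac{z-b}{y-b}\Bigr),\qquad b<y .
\end{equation}
Define
\begin{equation}\label{eq:Cstable}
C(\theta)=\frac{\Gamma(\alpha)\Gamma(p-s)}{\Gamma(r)\Gamma(p)}\,\theta^{s-p}\,\hyp(s,\alpha-p;1+s-p;\theta).
\end{equation}
For $r=1$ the second and third parameters coincide, and the hypergeometric factor means $(1-\theta)^{-s}$.

\begin{lemma}[Generator identities]\label{lem:generator}
Let $p$ be admissible. Then {\rm(B1)} and {\rm(B2)} hold, and
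\begin{equation}\label{eq:Lambda}
\Lambda_\theta=C(\theta)\,Lf\quad\text{on }(0,\infty),\qquad
\Lambda_\theta\le\theta^{-p}\,Lf\quad\text{on }(-\infty,0).
\end{equation}
\end{lemma}

\begin{proof}
We write $z_\pm^q$ for the function equal to $|z|^q$ when $\pm z>0$ and to $0$ otherwise.
Suppose first that $r<1$, and put $\delta=\alpha-p\in(0,r)$. We claim that
\begin{equation}\label{eq:Lf}
Lf=a_+z_+^{-\delta}+a_-z_-^{-\delta},\qquad
(a_+,a_-)=\frac{\Gamma(p+1)\Gamma(\delta)}{\pi}\bigl(\sin\pi(p-s),\ \sin\pi r\bigr).
\end{equation}
Off the origin, the Fourier transform of $z_\pm^q$ is $\Gamma(q+1)(\pm i\zeta)^{-q-1}$, and $L$ has symbol $-(-i\zeta)^r(i\zeta)^s$.
Equality of the transforms of the two sides for $\zeta\ne0$ reduces to the identity
$$
e^{-i\pi r}\sin\pi\delta=e^{-i\pi\delta}\sin\pi r-\sin\pi(r-\delta).
$$
The difference of the two sides is therefore a polynomial. It is homogeneous of degree $-\delta<0$, so it vanishes.
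Since $0<p-s<1$, both $a_+$ and $a_-$ are positive, and (B1) follows.

We next compute $L\beta$ on $(-\infty,1)$.
On $(0,1)$ the function $\beta$ is smooth and, by~\eqref{eq:rogozin}, harmonic, so $L\beta=0$ there.
For $z>0$, integration by parts and a beta integral give
$$
L\beta(-z)=\alpha\kappa\int_0^\infty\frac{\beta(u)\,du}{(u+z)^{1+\alpha}}
=\kappa\int_0^1\frac{\beta'(u)\,du}{(u(1+z)+(1-u)z)^{r+s}}=\kappa\,z^{-r}(1+z)^{-s}.
$$
This function is locally integrable. It remains to exclude an additional distribution supported at $0$.
Let $\varphi$ be a test function and $L^*$ the adjoint of $L$.
Since $\beta(z)=O(z_+^s)$ and $L^*\varphi(z)=O((1+|z|)^{-1-\alpha})$,
$$
\langle L\beta,\varphi(\cdot/\eps)\rangle=\eps^{1-\alpha}\int\beta(\eps z)L^*\varphi(z)\,dz=O(\eps^{1-r})\longrightarrow0 .
$$
This rules out a Dirac mass at $0$ and its derivatives.
By~\eqref{eq:rogozin}, translation and scaling, $k_y$ has the density
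$$
k_y(z)=\kappa\,(\theta y-z)^{-r}(y-z)^{-s}\,\ind{z<\theta y}.
$$
Hence (B2) holds with $\Lambda_\theta=A_+z_+^{-\delta}+A_-z_-^{-\delta}$, where $A_\pm=\int_0^\infty py^{p-1}k_y(\pm1)\,dy$.
The substitution $t=1/y$ and Euler's integral give
$$
A_+=\kappa p\int_0^\theta t^{\delta-1}(\theta-t)^{-r}(1-t)^{-s}dt
=\kappa p\,\frac{\Gamma(\delta)\Gamma(1-r)}{\Gamma(1+s-p)}\,\theta^{s-p}\,\hyp(s,\delta;1+s-p;\theta).
$$
By the reflection formula for the gamma function, $A_+=C(\theta)a_+$. On the other half-line,
$$
A_-=\kappa p\int_0^\infty\frac{y^{p-1}\,dy}{(1+\theta y)^r(1+y)^s}
\le\kappa p\int_0^\infty\frac{y^{p-1}\,dy}{(1+\theta y)^\alpha}=\theta^{-p}a_- .
$$

Now let $r=1$. Then $L$ has symbol $(i\zeta)^\alpha$, and it acts on functions that vanish on a left half-line as the Riemann--Liouville derivative of order $\alpha=1+s$. Thus
$$
Lf=\frac{\Gamma(p+1)}{\Gamma(p-s)}\,z_+^{p-\alpha},
$$
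and $Lz_+^s$ is $\Gamma(\alpha)$ times the Dirac mass at $0$.
On $(-\infty,y)$ we have $H_y(z)=((1-\theta)y)^{-s}(z-\theta y)_+^s$.
As there are no upward jumps, $k_y$ is a point mass of size $\Gamma(\alpha)((1-\theta)y)^{-s}$ at $\theta y$.
Consequently $\Lambda_\theta=p\,\Gamma(\alpha)\theta^{s-p}(1-\theta)^{-s}z_+^{p-\alpha}=C(\theta)Lf$, and both sides vanish on $(-\infty,0)$.
\end{proof}

\begin{theorem}[Sharp Doob inequality]\label{thm:stable}
Let $Z$ be a real strictly stable process with non-monotone paths, and let $p$ be admissible.
The function $C$ in~\eqref{eq:Cstable} has a unique minimizer $\theta_*$ in $(0,1)$.
For every $x\ge0$ and every bounded stopping time $\tau$,
\begin{equation}\label{eq:sharp}
\bE_x\Bigl(\sup_{t\le\tau}Z_t\Bigr)^p\le C(\theta_*)\,\bE_x(Z_\tau^+)^p .
\end{equation}
The constant $C(\theta_*)$ is the best possible at each $x\ge0$.
\end{theorem}

\begin{proof}
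Under $\Pr_1$ the process stays in $(\theta,\infty)$ before $T_\theta$.
Lemma~\ref{lem:superposition} and the first relation in~\eqref{eq:Lambda} therefore show that $C$ is a compensating function.
Let $\theta_*$ be the critical ratio of Proposition~\ref{prop:critical}.
Since $C$ is continuous, \eqref{eq:limits} gives $C(\theta_*)=C_*$.
The function $C$ is a series in the powers $\theta^{n+s-p}$, $n\ge0$, with positive coefficients.
It is thus strictly convex in $\log\theta$, and the minimizer is unique.

Proposition~\ref{prop:critical} also gives $\theta_*^{-p}\le C_*$.
Hence, by~\eqref{eq:Lambda}, the inequality $\Lambda_{\theta_*}\le C_*Lf$ holds on both half-lines.
Now~\eqref{eq:Fbounds} and Lemma~\ref{lem:superposition} give, for every bounded $\tau$,
$$
\bE_x\oZ_\tau^{\,p}\le\theta_*^{-p}x^p+C_*\bigl(\bE_x(Z_\tau^+)^p-x^p\bigr)\le C_*\,\bE_x(Z_\tau^+)^p .
$$
Optimality follows from Corollary~\ref{cor:lower}, since $\Pr_0(Z_1>1)\le\mu\le\bE_0\oZ_1^{\,p}$.
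\end{proof}

\begin{corollary}[Sharp $L^1$ inequality]\label{cor:L1}
Let $1<\alpha<2$ and suppose that $Z$ has downward jumps, that is, $s<1$. For every bounded stopping time $\tau$,
$$
\bE_0\sup_{t\le\tau}Z_t\le
\frac{\Gamma(\alpha)\Gamma(1-s)}{2\,\Gamma(r)}\,
\frac{r^r}{(1-s)^{1-s}(\alpha-1)^{\alpha-1}}\;\bE_0|Z_\tau| ,
$$
and the constant is the best possible.
\end{corollary}

\begin{proof}
The exponent $p=1$ is admissible, and $\hyp(s,\alpha-1;s;\theta)=(1-\theta)^{1-\alpha}$.
The function $\theta^{s-1}(1-\theta)^{1-\alpha}$ is minimal at $\theta=(1-s)/r$.
Finally, $\bE_0Z_\tau=0$, so $\bE_0Z_\tau^+=\frac12\bE_0|Z_\tau|$.
\end{proof}

The same functions give the moments in the reflected exit problem.

\begin{theorem}[Reflected first passage]\label{thm:moments}
In the setting of Theorem~\ref{thm:stable}, $e(\theta)=\hyp(p,r;\alpha;1-\theta)$.
The moment $\bE_1\oZ(T_\theta)^p$ is finite if and only if $\theta>\theta_*$, and for $\theta_*<\theta<1$,
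$$
\bE_1\oZ(T_\theta)^p=e(\theta)-C(\theta)\frac{e'(\theta)}{C'(\theta)},\qquad
\bE_1\bigl(Z(T_\theta)^+\bigr)^p=1-\frac{e'(\theta)}{C'(\theta)} .
$$
\end{theorem}

\begin{proof}
By~\eqref{eq:rogozin}, $h_\theta$ is the distribution function of $1-(1-\theta)B$, where $B$ has the Beta$(r,s)$ law.
Hence $e(\theta)=\bE(1-(1-\theta)B)^{-p}$, which is Euler's integral for the stated function.
The finiteness criterion is part of Proposition~\ref{prop:critical}.
By~\eqref{eq:Vm}, the function $\theta'\mapsto e(\theta')+C(\theta')(m(\theta)-1)$ is minimal at $\theta'=\theta$, so
$e'(\theta)+C'(\theta)(m(\theta)-1)=0$.
Strict convexity in $\log\theta$ gives $C'(\theta)>0$. Solve for $m(\theta)$ and substitute in~\eqref{eq:Vm}.
\end{proof}

\begin{proposition}[Failure for small exponents]\label{prop:failure}
If $0<p\le s$, then~\eqref{eq:best} fails for $Y=Z$, for every finite $K$ and every $x\ge0$.
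\end{proposition}

\begin{proof}
For $z>0$, \eqref{eq:rogozin} and the Markov property give $\bE_z[\beta(Z_t/y);t<\td{0}\wedge\tu{y}]\le\beta(z/y)$.
As $u\downarrow0$, $\beta(u)$ is asymptotic to a positive multiple of $u^s$.
Multiplying by $y^s$ and letting $y\to\infty$, we get $\bE_z[Z_t^s;t<\td{0}]\le z^s$ from Fatou's lemma.

Let $\sigma=\inf\{t\ge1:Z_t\le0\}$, which is a.s.\ finite.
Then $\bE_x(Z^+_{\sigma\wedge n})^s\le\bE_x(Z_1^+)^s<\infty$ for all $n\ge1$.
If $p<s$, uniform integrability gives $\bE_x(Z^+_{\sigma\wedge n})^p\to0$, whereas $\bE_x\oZ^{\,p}_{\sigma\wedge n}\ge\bE_x\oZ_1^{\,p}>0$.
If $p=s$, then
$$
\lim_n\bE_x\oZ^{\,s}_{\sigma\wedge n}\ge\bE_x\int_0^\infty sy^{s-1}\beta(Z_1/y)\,dy=\infty .
$$
In both cases~\eqref{eq:best} is violated for large $n$.
\end{proof}

\begin{remark}[Brownian check]\rm
For $r=s=1$ we have $C(\theta)=\theta^{1-p}/((p-1)(1-\theta))$.
Thus $\theta_*=(p-1)/p$ and $C(\theta_*)=(p/(p-1))^p$, which is Doob's constant.
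Theorem~\ref{thm:moments} gives the classical value $\bE_1\oZ(T_\theta)^p=1/(1-p(1-\theta))$.
For $\theta v\le x\le v$,
$$
F_\theta(x,v)-C(\theta)x^p=\frac1{1-\theta}\Bigl(v^p-\frac p{p-1}\,xv^{p-1}\Bigr),
$$
so the martingale in~\eqref{eq:comp} reduces to an Az\'ema--Yor martingale~\cite{AY}.
\end{remark}

\section{The two-sided problem for isotropic stable processes}\label{sec:isotropic}
Let $Z$ be the process in $\bR^d$ with $\bE_0e^{i\zeta\cdot Z_t}=e^{-t|\zeta|^\alpha}$, where $0<\alpha<2$ and $d\ge1$, and let $Y=|Z|$.
Let $\nu_\theta$ be the equilibrium measure of the ball $\{|z|\le\theta\}$ for the process killed on leaving the open unit ball.
It is the finite, rotation-invariant measure on $\{|z|\le\theta\}$ whose Green potential equals $1-h_\theta(|z|)$; see~\cite[Chapter~VI]{BG} and~\cite{CG}.
Write $\omega_d$ for the area of the unit sphere, with $\omega_1=2$, and put
$$
a_p=-2^\alpha\,\frac{\Gamma(\frac{\alpha-p}2)\Gamma(\frac{d+p}2)}{\Gamma(-\frac p2)\Gamma(\frac{d+p-\alpha}2)} .
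$$
This number is positive for $(\alpha-d)^+<p<\alpha$.

\begin{theorem}[Isotropic processes]\label{thm:isotropic}
Let $(\alpha-d)^+<p<\alpha$. For every starting point $z$, the best constant in
$\bE_z\sup_{t\le\tau}|Z_t|^p\le K\,\bE_z|Z_\tau|^p$, over bounded stopping times, is $\inf_{0<\theta<1}C(\theta)$, where
\begin{equation}\label{eq:Ciso}
C(\theta)=\frac{p}{\omega_d\,a_p}\int|u|^{\alpha-d-p}\,\nu_\theta(du).
\end{equation}
\end{theorem}

\begin{proof}
The Fourier transform of powers of $|z|$ gives $Lf=a_p|z|^{p-\alpha}$. This function is locally integrable because $p-\alpha>-d$, so (B1) holds.

Every point of a sphere is regular for both its sides, so $h_\theta$ is continuous.
By the definition of $\nu_\theta$, we have $LH_1=\nu_\theta$ in the open unit ball.
By scaling, $k_y$ is $y^{d-\alpha}$ times the image of $\nu_\theta$ under $u\mapsto yu$.
Integrating over $y$ in polar coordinates gives
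$$
\Lambda_\theta(z)=|z|^{p-\alpha}\,\frac p{\omega_d}\int|u|^{\alpha-d-p}\,\nu_\theta(du)=C(\theta)\,Lf(z).
$$
The integral is finite. Indeed, $p<\alpha$, and $\nu_\theta=LH_1$ has a bounded density near the origin because $H_1$ vanishes there.
Thus (B2) holds.

By Lemma~\ref{lem:superposition}, $C$ is a compensating function, and for every bounded $\tau$,
$$
\bE_z\oY_\tau^{\,p}\le\theta^{-p}|z|^p+C(\theta)\bigl(\bE_z|Z_\tau|^p-|z|^p\bigr).
$$
Let $\theta\downarrow\theta_*$. Since $C(\theta)\to C_*\ge\theta_*^{-p}$, we obtain the inequality with $K=C_*$.
Corollary~\ref{cor:lower} shows that it is optimal.
\end{proof}

\begin{corollary}[Cauchy process]\label{cor:cauchy}
For the symmetric Cauchy process on $\bR$ and $0<p<1$, the best constant in Theorem~\ref{thm:isotropic} is
$$
\cot\frac{\pi p}2\;\inf_{0<\theta<1}\frac1{J(\theta)}\int_0^\theta\frac{t^{-p}\,dt}{\sqrt{(\theta^2-t^2)(1-t^2)}},
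\qquad J(\theta)=\int_\theta^1\frac{dt}{\sqrt{(t^2-\theta^2)(1-t^2)}} .
$$
\end{corollary}

\begin{proof}
Here $a_p=p\tan(\pi p/2)$, and $L$ maps a bounded function to the inward normal derivative of its harmonic extension to the upper half-plane.
The Schwarz--Christoffel integral
$$
\Theta(w)=\int_0^w\frac{dt}{\sqrt{(\theta^2-t^2)(1-t^2)}}
$$
maps this half-plane onto a rectangle of height $J(\theta)$.
The boundary function $H$ of $\operatorname{Im}\Theta/J(\theta)$ is continuous, equals $0$ for $|z|\le\theta$, and equals $1$ for $|z|\ge1$.
On $(-1,1)$,
$$
LH(z)=\frac{\operatorname{Re}\Theta'(z)}{J(\theta)}
=\frac{\ind{|z|<\theta}}{J(\theta)\sqrt{(\theta^2-z^2)(1-z^2)}} .
$$
This holds in the sense of distributions, since $\Theta'(\cdot+i\eps)$ converges locally in $L^1$ as $\eps\downarrow0$.
In particular $LH=0$ on $\{\theta<|z|<1\}$, where $H$ is smooth. By Dynkin's formula $H=H_1$.
The last display is therefore the density of $\nu_\theta$, and we insert it in~\eqref{eq:Ciso}.
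\end{proof}

\section{Exponential L\'evy processes}\label{sec:levy}
Let $\xi$ be a L\'evy process with $\xi_0=0$, and let $Y=xe^{\xi}$ under $\Pr_x$. We assume that
\begin{equation}\label{eq:levy.assumption}
\xi\text{ enters }(-\infty,0)\text{ immediately},\qquad \psi:=\log\bE e^{p\xi_1}\in(0,\infty).
\end{equation}
The first condition is (A1).
The strong Markov property gives $\Pr_1(\oY_t>y)\Pr_1(\inf_{u\le t}Y_u\ge c)\le\Pr_1(Y_t\ge cy)$. Taking $c$ small shows that $\bE_1\oY_t^{\,p}<\infty$.
For bounded $\tau$,
\begin{equation}\label{eq:levy.dynkin}
\bE_xY_\tau^p=x^p+\psi\,\bE_x\int_0^\tau Y_t^p\,dt .
\end{equation}
Since $\xi$ leaves bounded intervals in finite mean time, (A2) follows.

The exit probability $h_\theta$ is now neither explicit nor known to be smooth. We therefore count upcrossings instead of applying the generator.

\begin{lemma}[Upcrossing identity]\label{lem:crossing}
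For each $\theta\in(0,1)$ there is $C(\theta)\in[0,\infty)$ such that, for $0<x\le v$ and every bounded stopping time $\tau$,
\begin{equation}\label{eq:crossing}
\bE_xF_\theta(Y_\tau,\oY_\tau)\le F_\theta(x,v)+C(\theta)\bigl(\bE_xY_\tau^p-x^p\bigr),
\end{equation}
with equality if $\tau\le T_\theta$.
\end{lemma}

\begin{proof}
Fix $y>0$. Define $S_1=\td{\theta y}$ and
$$
U_n=\inf\{t\ge S_n:Y_t\ge y\},\qquad S_{n+1}=\inf\{t\ge U_n:Y_t\le\theta y\}.
$$
Let $I_t$ be the indicator that $t\in\bigcup_n[S_n,U_n)$, and put
$$
N_t^y=\sum_{n\ge1}\ind{S_n\le t}\,h_\theta\bigl(Y(t\wedge U_n)/y\bigr),\qquad
B_t^y=h_\theta\bigl(Y(t\wedge\tu{y}\wedge\td{\theta y})/y\bigr)-h_\theta(Y_0/y).
$$
Thus $N^y$ counts the completed upcrossings of $[\theta y,y]$, and weights a crossing in progress by the exit probability.
The process $B^y$ is bounded. By the strong Markov property it has mean zero at every bounded stopping time.

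Write $\vartheta$ for the shift operator. For every finite stopping time $\sigma$ and $u\ge0$,
\begin{equation}\label{eq:N.shift}
N^y_{\sigma+u}=N^y_\sigma+N^y_u\circ\vartheta_\sigma+I_\sigma\,B^y_u\circ\vartheta_\sigma .
\end{equation}
Indeed, if $I_\sigma=0$, the later crossings are those of the shifted path.
If $I_\sigma=1$, the current term changes by $B^y\circ\vartheta_\sigma$ until the path leaves $(\theta y,y)$.
An upward exit completes that crossing. A downward exit resets the term to zero, after which it coincides with the first term for the shifted path.
The same distinction gives
\begin{equation}\label{eq:H.N}
h_\theta\bigl(Y(t\wedge\tu{y})/y\bigr)=h_\theta(Y_0/y)+B^y_t+N^y_{t\wedge\tu{y}} .
\end{equation}
Since $N^y\ge0$, \eqref{eq:N.shift} implies $\bE_xN^y_\sigma\le\bE_xN^y_\tau$ for bounded stopping times $\sigma\le\tau$.

Put $\Phi_t=\int_0^\infty py^{p-1}N_t^y\,dy$. By scaling, $\bE_x\Phi_t=x^pg(t)$ with $g(t)=\bE_1\Phi_t$.
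For small $t$ the probability $q=\Pr_1(\oY_t\ge1/\theta)$ is less than $1$, and $\Pr_1(U_n\le t)\le q^{n-1}\Pr_1(\oY_t\ge y)$.
Moreover, $N^y_t\le\#\{n:U_n\le t\}+\ind{\oY_t>\theta y}$. Hence
$$
g(t)\le\bigl((1-q)^{-1}+\theta^{-p}\bigr)\bE_1\oY_t^{\,p}<\infty
$$
for small $t$. From~\eqref{eq:N.shift} we get $g(t+u)=g(t)+e^{\psi t}g(u)$, so $g$ is finite everywhere.
Interchanging $t$ and $u$ shows that $g(t)/(e^{\psi t}-1)$ does not depend on $t>0$. We call this constant $C(\theta)$.

For a stopping time $\tau\le t$, \eqref{eq:N.shift} gives
$$
\bE_x\Phi_t-\bE_x\Phi_\tau=\bE_x\bigl[Y_\tau^p\,g(t-\tau)\bigr]=C(\theta)\bigl(\bE_xY_t^p-\bE_xY_\tau^p\bigr).
$$
Therefore $\bE_x\Phi_\tau=C(\theta)(\bE_xY_\tau^p-x^p)$. By~\eqref{eq:Fpath} and~\eqref{eq:H.N},
$$
\bE_xF_\theta(Y_\tau,\oY_\tau)-F_\theta(x,v)=\int_v^\infty py^{p-1}\,\bE_xN^y_{\tau\wedge\tu{y}}\,dy\le\bE_x\Phi_\tau ,
$$
which is~\eqref{eq:crossing}.

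Finally, let $\tau\le T_\theta$. Once $\oY\ge y$, the path does not enter $(0,\theta y]$ strictly before $\tau$, and a crossing that begins at $\tau$ contributes zero.
Thus $N^y_\tau=N^y_{\tau\wedge\tu{y}}$ for $y>v$, and $N^y_\tau=0$ for $y\le v$. This gives equality.
\end{proof}

\begin{theorem}[Best constant from two-sided exit]\label{thm:levy}
Assume~\eqref{eq:levy.assumption}. The best constant in $\bE\sup_{t\le\tau}e^{p\xi_t}\le K\,\bE e^{p\xi_\tau}$, over bounded stopping times, is $\inf_{0<\theta<1}C(\theta)$.
With $T=\td{\theta}\wedge\tu{1}$ and any $x\in(\theta,1)$,
\begin{equation}\label{eq:Clevy}
C(\theta)=\frac{1-h_\theta(x)+e(\theta)\,\bE_x[Y_T^p;Y_T\ge1]-F_\theta(x,1)}{\bE_xY_T^p-x^p}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crossing} and~\eqref{eq:levy.dynkin}, $C$ is a compensating function.
By~\eqref{eq:Fbounds}, we also have $\bE_1\oY_\tau^{\,p}\le\theta^{-p}+C(\theta)(\bE_1Y_\tau^p-1)$ for all bounded $\tau$.
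Letting $\theta\downarrow\theta_*$ gives the inequality with $K=C_*$, and Corollary~\ref{cor:lower} gives optimality.

For~\eqref{eq:Clevy}, take $v=1$, so that $T\le T_\theta$, and use the equality in~\eqref{eq:crossing} at $t\wedge T$.
Let $t\to\infty$, using (A2) and dominated convergence.
At time $T$, $F_\theta(Y,\oY)$ equals $1$ after a downward exit and $e(\theta)Y_T^p$ after an upward exit.
The denominator is positive by~\eqref{eq:levy.dynkin}.
\end{proof}

We close with the configuration of~\cite{DP}: a process without upward jumps, reflected at its running infimum.
Let $\eta$ be a spectrally negative L\'evy process with non-monotone paths, and let $W$ be its scale function, with $W=0$ on $(-\infty,0)$.
Started at $u\in(0,a)$, the process leaves $(0,a)$ through $a$ with probability $W(u)/W(a)$.
Its expected occupation density before the exit is $W(u)W(a-\cdot)/W(a)-W(u-\cdot)$; see~\cite[Chapter~8]{Kyp}.

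\begin{corollary}[Multiplicative decreases]\label{cor:skipfree}
Let $X=e^\eta$ with $\eta_0=0$, and suppose that $\psi=\log\bE e^{-p\eta_1}\in(0,\infty)$.
The best constant in $\bE(\inf_{t\le\tau}X_t)^{-p}\le K\,\bE X_\tau^{-p}$, over bounded stopping times, is $e^{pa_*}$, where $a_*$ is the unique solution of
$$
\psi\int_0^{a_*}e^{pu}W(u)\,du=1 .
$$
\end{corollary}

\begin{proof}
Theorem~\ref{thm:levy} applies to $\xi=-\eta$.
Put $\theta=e^{-a}$ and $G(u)=e^{-pu}\int_0^ue^{pw}W(w)\,dw$, so that $G=0$ on $(-\infty,0]$.
Since $h_\theta(e^{-u})=1-W(u)/W(a)$ for $0<u\le a$, formula~\eqref{eq:F} gives, for $x=e^{-u}\ge\theta$,
$$
F_\theta(x,1\vee x)=e(\theta)x^p+\frac{p\,G(u)}{W(a)},\qquad
e(\theta)=e^{pa}\Bigl(1-\frac{p\,G(a)}{W(a)}\Bigr).
$$
For $x\in(\theta,1)$, the occupation formula and~\eqref{eq:levy.dynkin} give
$$
\bE_xG(-\log Y_T)-G(u)=\bE_x\int_0^TY_t^p\,dt=\frac{\bE_xY_T^p-x^p}{\psi}.
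$$
The numerator in~\eqref{eq:Clevy} is $\bE_xF_\theta(Y_T,1\vee Y_T)-F_\theta(x,1)$. Hence
$$
C(\theta)=e(\theta)+\frac p{\psi W(a)}=e^{pa}+\frac{p}{\psi W(a)}\bigl(1-\psi e^{pa}G(a)\bigr).
$$
As $Y$ has no downward jumps, $m(\theta)=\theta^pV(\theta)$. So~\eqref{eq:limits} and the continuity of $C$ yield $C_*=C(\theta_*)=\theta_*^{-p}$.
For $a_*=-\log\theta_*$ this means $\psi e^{pa_*}G(a_*)=1$. The solution is unique because $W>0$ on $(0,\infty)$.
\end{proof}

\begin{remark}[Relation with the AIMD model]\rm
Take $\eta_t=t-\ell P_t$, where $\ell>0$ and $P$ is a Poisson process of rate $\lambda$.
On the clock $\int_0^tX_u\,du$, the process $X=e^\eta$ grows at unit speed and is multiplied by $e^{-\ell}$ at rate $\lambda/X$.
It is thus the scale-invariant counterpart of the scalar model in~\cite{DP,HKPS}. Here
$$
\psi=\lambda(e^{p\ell}-1)-p,\qquad
W(u)=\sum_{0\le n\le u/\ell}\frac{(-\lambda(u-n\ell))^n}{n!}\,e^{\lambda(u-n\ell)},
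$$
and Corollary~\ref{cor:skipfree} applies whenever $\psi>0$.
\end{remark}

\end{document}
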